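\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\DeclareMathOperator*{\argmax}{arg\,max}
\newcommand{\xopt}{x^\mathrm{opt}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}

\title{A Short Proof of the Optimal Competitive Ratio\\
for the Parallelized Greedy Algorithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A team of $n$ agents can approximately maximize a monotone submodular function
by choosing greedily, one agent after another. When only $q$ iterations are
available, some agents have to choose at the same time. Sun, Grimsman and Marden
found the best competitive ratio in this situation and structures that attain
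it, using a case analysis built on independence number and clique cover bounds.
We give a short, self-contained proof of their full theorem. The ratio is
$1/(m+1)$, where $m=\lceil (n-1)/q\rceil$. The upper bound comes from applying
the pigeonhole principle to all agents but the last, and the lower bound comes
from counting the terms that cancel in the classical greedy inequality. The same
two steps give the exact ratio of every iteration assignment and sharpen the
bounds of Sun et al.\ under total curvature.
\end{abstract}

\section{Introduction}

Objectives with diminishing returns, called \emph{submodular}, arise when one
places sensors~\cite{krause}, spreads influence through a network~\cite{kempe},
or coordinates a multiagent system~\cite{survey}. Maximizing them exactly is
NP-hard, and $1-1/e$ is the best factor that an efficient algorithm can be
expected to guarantee~\cite{feige,calinescu}. The greedy algorithm reaches this
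factor under a cardinality constraint~\cite{nemhauser}. When each of $n$ agents
picks from its own decision set, it guarantees $1/2$~\cite{fisher}.

The latter guarantee assumes that every agent sees all earlier choices.
Gharesifard and Smith~\cite{gharesifard} described partial information by a
graph, and Grimsman, Ali, Hespanha and Marden~\cite{grimsman} bounded the
resulting loss through the independent sets and cliques of that graph. Sun,
Grimsman and Marden~\cite{sun} used these bounds to find the best competitive
ratio among all structures that finish in $q$ iterations. See~\cite{survey} for
a survey of this line of work, and~\cite{neagu} for a recent analysis of the
different problem of batched selection under a cardinality constraint.

The proof in~\cite{sun} is the only proof of that result known to us. It imports
three inequalities from~\cite{grimsman}, divides the upper bound into three
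cases, and proves the lower bound by two separate arguments according to whether
$n\equiv1\pmod q$. This raises two questions:
\begin{itemize}
  \item Is there one direct argument for all $n$ and $q$?
  \item Does it say more about other schedules, or about objectives of bounded
  curvature?
\end{itemize}

Our contributions answer them as follows:
\begin{enumerate}
  \item Theorems~\ref{thm:assign} and~\ref{thm:graph} are Theorems~1 and~2
  of~\cite{sun}, including the optimal structures. We prove both by one short
  argument that relies on no outside result.
  \item Proposition~\ref{prop:all} gives the exact ratio of every iteration
  assignment.
  \item Theorem~\ref{thm:curv} narrows the curvature bounds
  of~\cite[Theorem~3]{sun} for every $n$ and $q$.
\end{enumerate}

The material is arranged in this order:
\begin{enumerate}
  \item Section~\ref{sec:model} sets up the problem and the algorithm.
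  \item Section~\ref{sec:assign} states the results for iteration assignments.
  \item Section~\ref{sec:graph} states the main theorem, proves our only lemma,
  and compares the proof with the earlier one.
  \item Section~\ref{sec:curv} treats total curvature.
\end{enumerate}
The remaining proofs are in the appendices. The main theorem needs only
Lemma~\ref{lem:count} and Appendix~\ref{app:main}.

\section{Model}
\label{sec:model}

\subsection{Agents and Objective}

We use the model of~\cite{sun}. Write $[k]=\{1,\dots,k\}$, with
$[0]=\emptyset$. A finite set $S$ of decisions is partitioned into nonempty sets
$X_1,\dots,X_n$, one for each agent. An \emph{action profile} is an element $x$
of $X=X_1\times\dots\times X_n$. We put $x_M=\{x_i \mid i\in M\}$ for
$M\subseteq[n]$, identify $x$ with $x_{[n]}$, and omit braces around single
decisions.

For $f:2^S\to\mathbb{R}_{\ge0}$, let $f(e\mid A)=f(A\cup\{e\})-f(A)$. The class
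$\cF$ consists of the functions that are
\begin{itemize}
  \item \textbf{Normalized:} $f(\emptyset)=0$;
  \item \textbf{Monotone:} $f(A)\le f(B)$ whenever $A\subseteq B$;
  \item \textbf{Submodular:} $f(e\mid A)\ge f(e\mid B)$ whenever $A\subseteq B$
  and $e\notin B$.
\end{itemize}
The last inequality also holds for $e\in B$, since its right side is then zero.
Adding the elements of any set $B$ to any set $A$ one at a time gives
\begin{equation}
\label{eq:basic}
  f(B)\le f(A\cup B)\le f(A)+\sum_{e\in B}f(e\mid A).
\end{equation}
We write $\xopt$ for a profile that maximizes $f$.

\subsection{Parallelized Greedy Algorithm}

Each agent $i$ \emph{sees} a set $\cN_i\subseteq[i-1]$ of earlier agents. A
profile $x$ is \emph{greedy} if
\begin{equation}
\label{eq:greedy}
  x_i\in\argmax_{e\in X_i}f(e\mid x_{\cN_i})\qquad\text{for all }i\in[n].
\end{equation}
The \emph{competitive ratio} $\gamma$ of the sets $\cN_i$ is the infimum of
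$f(x)/f(\xopt)$ over all $X$, all $f\in\cF$ with $f(\xopt)>0$, and all greedy
profiles $x$.

Fix $1\le q\le n$. An \emph{iteration assignment} is a nondecreasing map
$P:[n]\to[q]$. It determines the sets $\cN_i=\{j\mid P(j)<P(i)\}$, and hence a
ratio $\gamma(P)$. Let $\rho(n,q)$ be the largest value of $\gamma(P)$.

\section{Optimal Iteration Assignments}
\label{sec:assign}

Nobody sees agent $n$. This suggests measuring the load of an iteration by
counting only the other $n-1$ agents, so we define
\[
  m=\left\lceil\frac{n-1}{q}\right\rceil,
  \qquad\text{which satisfies}\qquad m<n\le mq+1.
\]

\begin{theorem}[Sun, Grimsman and Marden]
\label{thm:assign}
For $n$ agents and $q$ iterations, $\rho(n,q)=1/(m+1)$. This ratio is attained
by the assignment defined for $i\in[n]$ by
\begin{equation}
\label{eq:Pstar}
  P^*(i)=
  \begin{cases}
    \lceil i/m\rceil & \text{if } i\le mq,\\
    q & \text{if } i=mq+1.
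  \end{cases}
\end{equation}
\end{theorem}

The statement in~\cite{sun} uses $r=\lceil n/q\rceil$. To translate, write
$n=(r-1)q+s$ with $1\le s\le q$. If $n\equiv1\pmod q$, then $s=1$, so $m=r-1$,
$n=mq+1$, and the ratio is $1/r$. Otherwise $m=r$, there is no agent $mq+1$, and
the ratio is $1/(r+1)$. Thus \eqref{eq:Pstar} gives exactly the two assignments
of~\cite{sun}.

Our proof also evaluates every other assignment, as shown in
Appendix~\ref{app:all}.

\begin{proposition}
\label{prop:all}
Let $k$ be the largest number of agents from $[n-1]$ that $P$ places in a single
iteration. Then $\gamma(P)=1/(k+1)$. In particular, $P$ is optimal if and only
if $k=m$.
\end{proposition}

For example, five agents in iterations of sizes $(2,3)$ have $k=2$ and ratio
$1/3$, while the sizes $(3,2)$ give $k=3$ and ratio $1/4$.

\section{Optimal Information Graphs}
\label{sec:graph}

\subsection{Graphs and Iterations}

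An \emph{information graph} is an undirected graph $G$ on $[n]$. Here $\cN_i$ is
the set of neighbors of $i$ that are smaller than $i$, and the competitive ratio
is written $\gamma(G)$. The first iteration in which agent $i$ can act is
\[
  \overline P(G;i)=1+\max_{j\in\cN_i}\overline P(G;j),
\]
where an empty maximum is $0$. Agents with the same value of $\overline P$ do
not see one another. Let $\cG_{n,q}$ be the set of graphs with
$\overline P(G;i)\le q$ for all $i$, and let $\eta(n,q)$ be the largest value of
$\gamma(G)$ on $\cG_{n,q}$.

We identify an assignment $P$ with the graph that joins agents in different
iterations. For this graph, or any graph $G$ obtained from it by deleting edges,
induction on $i$ gives $\overline P(G;i)\le P(i)$. All these graphs therefore
lie in $\cG_{n,q}$, and $\rho(n,q)\le\eta(n,q)$.

\subsection{Main Result and Its Proof Strategy}

\begin{theorem}[Sun, Grimsman and Marden]
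\label{thm:graph}
For $n$ agents and $q$ iterations, $\eta(n,q)=1/(m+1)$. This ratio is attained
by the graph $G^*$ defined for $i\in[n]$ by
\begin{equation}
\label{eq:Gstar}
  \cN_i=
  \begin{cases}
    \{j\in[i-1]\mid j\equiv i \pmod m\} & \text{if } i\le mq,\\
    [m(q-1)] & \text{if } i=mq+1.
  \end{cases}
\end{equation}
\end{theorem}

By the translation above, \eqref{eq:Gstar} gives exactly the two graphs
of~\cite[Theorem~2]{sun}. Every edge of $G^*$ joins different iterations of
$P^*$, so $G^*\in\cG_{n,q}$.

For any information graph, let $T=\bigcup_i\cN_i$ be the set of agents that
somebody sees. The following count is the only place where the design of $G^*$
and $P^*$ enters the lower bound.

\begin{lemma}
\label{lem:count}
For both $G^*$ and $P^*$, every $f\in\cF$ and every $x\in X$ satisfy
\[
  f(x_T)+\sum_{i=1}^n f(x_i\mid x_{\cN_i})\le(m+1)f(x).
\]
\end{lemma}

\begin{proof}
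Put $a_i=f(x_{\cN_i})\ge0$ and $b_i=f(x_{\cN_i\cup\{i\}})$. The left side equals
\[
  \bigl(f(x_T)+b_1+\dots+b_n\bigr)-(a_1+\dots+a_n).
\]
If $m<i\le mq$, then agent $i$ sees agent $i-m$ and everyone that agent sees, so
$a_i\ge b_{i-m}$. If $i=mq+1$, then $\cN_i=T$, because nobody sees an agent in
iteration $q$ of $P^*$; so $a_i=f(x_T)$. Hence $a_{m+1},\dots,a_n$ cancel $n-m$
different terms among the $n+1$ added terms. Each of the other $m+1$ is at most
$f(x)$.
\end{proof}

For instance, take $G^*$ with $n=5$ and $q=2$. Then $T=\{1,2\}$, and the three
terms left after cancellation are $f(x_{\{1,3\}})$, $f(x_{\{2,4\}})$ and
$f(x_{\{1,2,5\}})$.

For a greedy profile, the left side of Lemma~\ref{lem:count} is at least
$f(\xopt)$, and this gives the lower bound. For the upper bound, some $m$ of the
first $n-1$ agents act together. They see neither one another nor agent $n$, so
all of them may duplicate the work of agent $n$.

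Both halves have antecedents. The covering instance in our upper bound is
essentially the one in~\cite[Corollary~1]{grimsman}, and a choice between a
shared and a private reward already appears
in~\cite[Proposition~5.1]{gharesifard}. In~\cite{grimsman} the instance is built
on a maximum independent set and an outside agent who sees one of its members,
a configuration called the sibling property. The proof in~\cite{sun} accordingly
separates cases by $n \bmod q$ and by the independence number, and establishes
the sibling property by contradiction in the last case. Our observation is that
the extra agent only has to be \emph{unseen}. Reserving agent $n$ for this role
before applying the pigeonhole principle removes the independence number, the
sibling property and all three cases.

Our lower bound starts from the standard inequality behind the $1/2$ guarantee
of~\cite{fisher}. The idea of conditioning on $x_T$ is taken from~\cite{sun},
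where it is used for $n\equiv1\pmod q$ and followed by telescoping along the
cliques of $G^*$. The other values of $n$ are handled there by the clique cover
bound of~\cite{grimsman}. Lemma~\ref{lem:count} replaces both arguments with one
count, which applies to the dense structure $P^*$ as well.

Appendix~\ref{app:main} contains the full proof of Theorems~\ref{thm:assign}
and~\ref{thm:graph}.

\section{Objectives with Bounded Curvature}
\label{sec:curv}

Duplicated work costs less when every decision keeps a fixed share of its value.
Conforti and Cornu\'ejols~\cite{conforti} introduced the following measure of
this effect.

\begin{definition}
For $\lambda\in(0,1]$, let $\cF_\lambda$ be the set of $f\in\cF$ with
\emph{total curvature} at most $\lambda$, meaning that
$f(e\mid A)\ge(1-\lambda)f(e)$ whenever $e\notin A$. Define $\gamma_\lambda$ and
$\eta_\lambda$ like $\gamma$ and $\eta$, with $\cF_\lambda$ in place of $\cF$.
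\end{definition}

\begin{theorem}
\label{thm:curv}
For $n$ agents, $q$ iterations and $\lambda\in(0,1]$,
\begin{equation}
\label{eq:curv}
  1-\frac{m\lambda}{m+1}\;\ge\;\eta_\lambda(n,q)\;\ge\;
  1-\frac{m\lambda}{m+\lambda}.
\end{equation}
Both $G^*$ and $P^*$ guarantee the lower bound.
\end{theorem}

Theorem~3 of~\cite{sun} is \eqref{eq:curv} with $r-1$ in place of $m$ on the
left and $r$ in place of $m$ on the right. Both expressions decrease strictly in
$m$, and $m\in\{r-1,r\}$. So we improve the lower bound when $n\equiv1\pmod q$
and the upper bound otherwise, and the other bound is unchanged. At $\lambda=1$
the two sides of \eqref{eq:curv} meet at $1/(m+1)$. For $m=1$ the lower bound is
the guarantee $1/(1+\lambda)$ of~\cite{conforti}. The proof is in
Appendix~\ref{app:curv}.

\section{Conclusion}

Once the last agent is set aside, the optimal ratio of the parallelized greedy
algorithm has a single formula. One covering instance and one count of
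cancellations prove it, for iteration assignments and information graphs alike.
For $0<\lambda<1$ and $n\ge2$, the two sides of \eqref{eq:curv} still differ, by
less than $\lambda(1-\lambda)/(m+1)$. We leave the exact value of
$\eta_\lambda(n,q)$ open.

\appendix

\section{Proof of Theorems~\ref{thm:assign} and~\ref{thm:graph}}
\label{app:main}

\emph{Upper bound.} Let $G\in\cG_{n,q}$. By the pigeonhole principle, there is a
set $I\subseteq[n-1]$ of $m$ agents with the same value of $\overline P$. Take
targets $y_1,\dots,y_n$, and let each decision be a set of targets, tagged with
its owner so that the $X_i$ are disjoint:
\begin{equation}
\label{eq:instance}
  X_i=\bigl\{\{y_i\},\{y_n\}\bigr\}\ \text{ for } i\in I,\qquad
  X_n=\bigl\{\{y_n\}\bigr\},\qquad
  X_i=\{\emptyset\}\ \text{ otherwise}.
\end{equation}
The objective $c(A)$ is the number of targets covered by $A$. It lies in $\cF$,
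since $c(e\mid A)$ counts the targets of $e$ that $A$ misses. An agent of $I$
sees nobody in $I\cup\{n\}$, so both of its decisions have marginal
contribution~$1$. The profile in which all of $I$ chooses $\{y_n\}$ is therefore
greedy, and its value is $1$. If each $i\in I$ chooses $\{y_i\}$ instead, the
value is $m+1$. Hence $\gamma(G)\le1/(m+1)$.

\medskip\noindent
\emph{Lower bound.} Let $x$ be a greedy profile. Applying \eqref{eq:basic}, then
submodularity with $\cN_i\subseteq T$, and then \eqref{eq:greedy}, we get
\begin{equation}
\label{eq:chain}
\begin{aligned}
  f(\xopt)&\le f(x_T)+\sum_{i=1}^n f(\xopt_i\mid x_T)\\
  &\le f(x_T)+\sum_{i=1}^n f(\xopt_i\mid x_{\cN_i})
  \le f(x_T)+\sum_{i=1}^n f(x_i\mid x_{\cN_i}).
\end{aligned}
\end{equation}
For $G^*$ and $P^*$, Lemma~\ref{lem:count} bounds the right side by $(m+1)f(x)$.
Both structures thus meet the upper bound, which holds for all of $\cG_{n,q}$
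and so for every assignment. This proves both theorems.
\hfill$\blacksquare$

\section{Proof of Proposition~\ref{prop:all}}
\label{app:all}

In \eqref{eq:instance}, let $I$ consist of $k$ agents of $[n-1]$ that share an
iteration of $P$. The same reasoning gives $\gamma(P)\le1/(k+1)$.

For the converse, repeat the count in Lemma~\ref{lem:count} with $k$ in place of
$m$. If $k<i<n$, the $k+1$ agents $i-k,\dots,i$ cannot all share an iteration.
As $P$ is nondecreasing, $P(i-k)<P(i)$, and so $a_i\ge b_{i-k}$. Also $\cN_n=T$,
so $a_n=f(x_T)$. These $n-k$ cancellations leave $k+1$ added terms, and
\eqref{eq:chain} gives $f(\xopt)\le(k+1)f(x)$.
\hfill$\blacksquare$

\section{Proof of Theorem~\ref{thm:curv}}
\label{app:curv}

\emph{Upper bound.} Given $G\in\cG_{n,q}$, keep the decisions
\eqref{eq:instance}. As in~\cite{sun}, mix coverage with an additive function:
\[
  f(A)=\lambda c(A)+(1-\lambda)\sum_{e\in A}c(e).
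\]
Then $f(e)=c(e)$, and $f(e\mid A)=\lambda c(e\mid A)+(1-\lambda)f(e)$ for
$e\notin A$, so $f\in\cF_\lambda$. Each agent of $I$ still has two decisions of
marginal contribution~$1$. The greedy profile of Appendix~\ref{app:main} now has
value $\lambda+(1-\lambda)(m+1)=m+1-m\lambda$, and the other profile still has
value $m+1$.

\medskip\noindent
\emph{Lower bound.} Let $f\in\cF_\lambda$, and let $x$ be greedy for $G^*$ or
$P^*$. We use the standard splitting $f=h+w$ (see~\cite{iyer}), where
$w(A)=(1-\lambda)\sum_{e\in A}f(e)$. For $e\notin A$, the quantity
$h(e\mid A)=f(e\mid A)-w(e)$ is nonnegative and does not increase with $A$, so
$h\in\cF$.

Apply the first two steps of \eqref{eq:chain} to $h$, add $w(\xopt)$, and use
\eqref{eq:greedy}. Since $x_{\cN_i}$ contains no element of $X_i$, this gives
\[
  f(\xopt)\le h(x_T)+\sum_{i=1}^n f(\xopt_i\mid x_{\cN_i})
  \le h(x_T)+\sum_{i=1}^n f(x_i\mid x_{\cN_i}).
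\]
Subtracting $f(x)=h(x)+w(x)$, we find that the loss $D=f(\xopt)-f(x)$ satisfies
\[
  D\le h(x_T)+\sum_{i=1}^n h(x_i\mid x_{\cN_i})-h(x).
\]
We bound the right side in two ways. Lemma~\ref{lem:count}, applied to $h$,
gives the first inequality below. The estimates $h(x_T)\le h(x)$ and
$h(x_i\mid x_{\cN_i})\le h(x_i)=\lambda f(x_i)$ give the second:
\[
  D\le m\,h(x),\qquad (1-\lambda)D\le\lambda\,w(x).
\]
Adding $\lambda$ times the first to $m$ times the second yields
$(m+\lambda-m\lambda)D\le m\lambda f(x)$. Equivalently,
\[
  (m+\lambda-m\lambda)\,f(\xopt)\le(m+\lambda)\,f(x),
\]
which is the lower bound in \eqref{eq:curv}.
\hfill$\blacksquare$

\medskip
Lemma~\ref{lem:count} and this lower bound use only that $m\le n\le mq+1$. They
therefore also hold with $r$ in place of $m$. This recovers, for every $n$, the
guarantee that~\cite[Theorem~3]{sun} states for the graph joining agents
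congruent modulo $r$.

\end{document}
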